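\documentclass[prl,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumitem,hyperref}

\def\Tr{\operatorname{Tr}} \def\>{\rangle} \def\<{\langle}
\def\id{\mathsf{id}} \def\one{\mathds{1}}
\def\mE{\mathcal{E}} \def\mF{\mathcal{F}} \def\mR{\mathcal{R}}
\def\mS{\mathcal{S}} \def\mO{\mathcal{O}}
\def\sH{\mathcal{H}} \def\sK{\mathcal{K}}
\def\RR{\mathbb{R}} \def\CC{\mathbb{C}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On complete positivity and the Markov property of initial correlations,\\ for a fixed system and a fixed environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which families of correlated initial states give completely positive reduced dynamics under every unitary evolution of a fixed finite-dimensional system and environment, provided that the family contains at least four linearly independent states. If the system has three or more levels, these are exactly the quantum Markov families, and neither threshold can be lowered. For a qubit there is a larger class, described by one eigenvalue inequality. It follows that a family of any size is Markov if and only if two independent copies of it have completely positive reduced dynamics under every joint unitary.
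\end{abstract}

\maketitle

The usual derivation of a completely positive (CP) map starts from a system $Q$ and an environment $E$ in a product state, with the state of $E$ held fixed. The pair evolves unitarily and $E$ is discarded~\cite{kraus}. When $Q$ and $E$ start out correlated, the same procedure need not produce a CP map.

Since the exchange between Pechukas and Alicki~\cite{pechukas,alicki}, a basic problem has therefore been to find \emph{all} families of initial states whose reduced dynamics are CP whatever the interaction. Vanishing discord, in a common basis, is sufficient~\cite{discord1}. It was also claimed to be necessary~\cite{discord2}, but larger families were found~\cite{discord3,liu-tong}. Buscemi~\cite{buscemi} gave an information-theoretic answer: the reduced dynamics are always CP exactly when the family can be steered from a short quantum Markov chain. Lu~\cite{lu} extended this to arbitrary families and described their structure, and Ref.~\cite{bdw} gave an approximate version.

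In these characterizations, however, an evolution is allowed to change what counts as the system. The Markov property is obtained from the evolution whose output system is the whole of $QE$. For that evolution, complete positivity already asserts that $E$ can be reconstructed from $Q$. A related converse, due to Modi, Rodr\'iguez-Rosario, and Aspuru-Guzik~\cite{modi}, keeps the system fixed but adds a pure ancilla to the environment. Neither device is available in the original problem, where a unitary acts on a given $Q$ and a given $E$, and the same $Q$ is observed afterwards.

The difference matters. Dominy, Shabani, and Lidar~\cite{dsl}, who described the problem as still open, exhibited a pair of initial states with CP reduced dynamics under all unitaries, although no positive map reconstructs them from their marginals. Sargolzahi and Mirafzali~\cite{sm} concluded from this example that Buscemi's theorem fails when the subsystems are fixed. To our knowledge, it has remained unknown whether such exceptions are rare or typical.

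Here we solve the fixed-subsystem problem for all families containing at least four linearly independent states. For a system with three or more levels there are no exceptions. For a qubit there are, and we list them all.

The setting is the following:
\begin{enumerate}
\item We fix $Q$ and $E$, of finite dimensions $d\ge2$ and $n$, and a set $\mS$ of states of $QE$. We call the dimension $k$ of its real linear span the \emph{rank} of $\mS$.
\item One of the states $\omega\in\mS$ is prepared, and a unitary $U$ acts on $\sH_Q\otimes\sH_E$.
\item We say that \emph{$\mS$ is CP under $U$} if there is a channel (a CP and trace-preserving map) $\mE:Q\to Q$, which may depend on $U$, such that
\begin{equation}\label{eq:cp}
\Tr_E[U\omega U^\dag]=\mE(\Tr_E\omega)\quad\text{for all }\omega\in\mS.
\end{equation}
\end{enumerate}
We first recall what is needed about Markov families, then state the two classification theorems, and finally apply them to four examples. The proofs are in the Supplemental Material.

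\medskip
\textit{Useful facts.}---We call $\mS$ a \emph{Markov family} if one channel $\mR:Q\to QE$ satisfies $\mR(\Tr_E\omega)=\omega$ for all $\omega\in\mS$. Such a family is CP under every $U$, with $\mE=\Tr_E[U\mR(\cdot)U^\dag]$. We rely on two known results.

The first is the structure theorem of Refs.~\cite{ki,hjpw}, in the form given in Proposition~1 of~\cite{lu}. A family is Markov if and only if there are a decomposition $\sH_Q=\bigoplus_j\sH_j\otimes\sK_j$ and fixed states $\eta_j$ on $\sK_j\otimes\sH_E$ such that every member has the form
\begin{equation}\label{eq:markov}
\omega=\bigoplus_j\omega_j\otimes\eta_j,\qquad\omega_j\ge0\text{ on }\sH_j.
\end{equation}

The second is due to Jen\v{c}ov\'a~\cite{jencova} and builds on work of Petz and Frenkel~\cite{petz,frenkel}. A family is Markov if
\begin{equation}\label{eq:jencova}
\|\Tr_EX\|_1=\|X\|_1
\end{equation}
for every $X$ in its real span. This follows from Theorems~2 and~4 of~\cite{jencova}, applied to the pairs $(\omega,\bar\omega)$, where $\bar\omega$ is the average of a basis chosen from $\mS$. The recovery channel depends on $\bar\omega$ alone.

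\medskip
\textit{Keeping the subsystems fixed.}---Our main result is the following.

\begin{theorem}\label{theo:main}
Let $d\ge3$ and let $\mS$ have rank at least four. The following are equivalent:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\mS$ is CP under every unitary in some neighborhood of the identity.
\item $\mS$ is a Markov family.
\item $\mS$ is CP under every unitary.
\end{enumerate}
\end{theorem}

The states may be arbitrarily mixed and arbitrarily close to one another, and the threshold of four depends on neither $d$ nor $n$. By (a), when a family as in the theorem is not Markov, complete positivity already fails for arbitrarily weak interactions.

The theorem can also be read in the tripartite language of Ref.~\cite{buscemi}. The family steered from a state $\rho_{RQE}$ by measuring $R$ has rank equal to the operator Schmidt rank of $\rho_{RQE}$ across the cut $R:QE$. It is Markov exactly when $I(R;E|Q)_\rho=0$~\cite{hjpw,buscemi}. Thus, if $d\ge3$ and this Schmidt rank is at least four, $I(R;E|Q)_\rho$ vanishes if and only if every unitary on $QE$ transforms $\rho_{RQ}$ as some channel on $Q$ would. The third condition of Ref.~\cite{buscemi}, that $I(R;Q)$ never increases, is no longer equivalent to these two. It holds trivially when $Q$ and $E$ are maximally entangled with different parts of $R$, because $I(R;Q)$ is then already maximal.

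For a qubit the answer is different. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices.

\begin{theorem}\label{theo:qubit}
Let $d=2$ and let $\mS$ have rank at least four. The following are equivalent:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\mS$ is CP under every unitary in some neighborhood of the identity.
\item There are Hermitian operators $\alpha,\beta$ on $\sH_E$, of unit trace, with
\begin{equation}\label{eq:ineq}
\lambda_{\max}(\alpha-\beta)\le\lambda_{\min}(\alpha+\beta),
\end{equation}
such that each member of $\mS$ equals
\begin{equation}\label{eq:qubit}
\frac12\Big(\one\otimes\alpha+\sum_{i=1}^3r_i\,\sigma_i\otimes\beta\Big)
\end{equation}
for some $r\in\RR^3$.
\item $\mS$ is CP under every unitary.
\end{enumerate}
Such a family is Markov if and only if $\alpha=\beta$.
\end{theorem}

The proofs have two stages. The identity evolution must maximize the trace norm of every block matrix formed from the reduced states. From this we show that, for $k\ge3$, the joint states agree with those of a Markov family up to a term $\one_Q\otimes\tau$, where $\tau$ is traceless and depends linearly on the preparation. Such a term affects $Q$ only at second order in the coupling, where it competes with ordinary decoherence. In the second stage we construct interactions for which decoherence is too weak to hide it. For $d\ge3$ and $k\ge4$ this removes the whole of $\tau$. For a qubit, one component survives.

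\medskip
\textit{First example: a heralded preparation.}---Let $n\ge2$. Suppose that an attempt to prepare $\rho$ succeeds with probability $1/n$ and otherwise leaves $Q$ maximally mixed, and that $E$ records the outcome:
\begin{equation}\label{eq:herald}
\omega_\rho=\frac1n\Big[\rho\otimes|0\>\<0|+\frac{\one}{d}\otimes(\one-|0\>\<0|)\Big].
\end{equation}
As $\rho$ ranges over all states, this is a family of rank $d^2$ that is not of the form~(\ref{eq:markov}). For $d=2$ it has $\alpha=\one/n$ and $\beta=|0\>\<0|$, so~(\ref{eq:ineq}) holds. Complete tomography of the qubit therefore returns a channel for every interaction, although $E$ holds information that improves the discrimination of the preparations. For each $d\ge3$, Theorem~\ref{theo:main} shows that some unitary gives non-CP dynamics.

\medskip
\textit{Second example: three states are not enough.}---For any $d,n\ge2$, the family~(\ref{eq:herald}) contains the states
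\begin{equation}\label{eq:three}
\frac{\one_{QE}}{dn}+\big(c|0\>\<1|+\bar c|1\>\<0|\big)\otimes|0\>\<0|,\quad|c|\le\frac1{dn}.
\end{equation}
In the Supplemental Material we show that this subfamily, of rank three, is CP under every unitary and is not Markov. Restricting to real $c$ gives an exception of rank two, the rank of the example in Refs.~\cite{dsl,sm}. A single state is always Markov. Hence, for $d,n\ge2$, \emph{non-Markov families that are CP under every unitary exist exactly when $k\in\{2,3\}$ or $(d,k)=(2,4)$}. We do not list all the exceptions of rank two or three.

\medskip
\textit{Third example: independent preparations.}---None of the exceptions survives composition. Let $\mS$ on $QE$ and $\mS'$ on $Q'E'$ each contain at least two states. The product family $\{\omega\otimes\omega'\}$ has rank at least four, and $QQ'$ has at least four levels. If the product is CP under every unitary on $QQ'EE'$, it is Markov by Theorem~\ref{theo:main}. Then $\mS$ is Markov too: append the marginal of a fixed $\omega'$, apply the recovery channel, and discard $Q'E'$. The same holds for $\mS'$. Conversely, products of Markov families are Markov. Taking $\mS'=\mS$ gives a criterion valid for every rank and every $d\ge2$: \emph{$\mS$ is Markov if and only if $\{\omega\otimes\omega':\omega,\omega'\in\mS\}$ is CP under every unitary}.

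\medskip
\textit{Fourth example: initial factorization.}---Pechukas's theorem~\cite{pechukas,jss} derives $\omega=\rho\otimes\sigma$, with $\sigma$ fixed, from the assumption that a joint state is linearly assigned to \emph{every} state $\rho$ of $Q$, including the pure ones. Suppose only that the marginals of $\mS$ span the operators on $\sH_Q$. They may, for instance, all be nearly maximally mixed. Then~(\ref{eq:markov}) can only have one block, with $\dim\sK_1=1$. For $d\ge3$, Theorem~\ref{theo:main} thus shows that a tomographically complete family is CP under every unitary if and only if it is factorized, with a fixed state of $E$. The first example shows that this is false for qubits.

\begin{thebibliography}{99}
\bibitem{kraus} K. Kraus, \textit{States, Effects, and Operations} (Springer, Berlin, 1983).
\bibitem{pechukas} P. Pechukas, Phys. Rev. Lett. \textbf{73}, 1060 (1994).
\bibitem{alicki} R. Alicki, Phys. Rev. Lett. \textbf{75}, 3020 (1995).
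\bibitem{discord1} C. A. Rodr\'iguez-Rosario, K. Modi, A. Kuah, A. Shaji, and E. C. G. Sudarshan, J. Phys. A \textbf{41}, 205301 (2008).
\bibitem{discord2} A. Shabani and D. A. Lidar, Phys. Rev. Lett. \textbf{102}, 100402 (2009); erratum, \textbf{116}, 049901 (2016).
\bibitem{discord3} A. Brodutch, A. Datta, K. Modi, \'A. Rivas, and C. A. Rodr\'iguez-Rosario, Phys. Rev. A \textbf{87}, 042301 (2013).
\bibitem{liu-tong} L. Liu and D. M. Tong, Phys. Rev. A \textbf{90}, 012305 (2014).
\bibitem{buscemi} F. Buscemi, Phys. Rev. Lett. \textbf{113}, 140502 (2014), arXiv:1307.0363.
\bibitem{lu} X.-M. Lu, arXiv:1603.01930.
\bibitem{bdw} F. Buscemi, S. Das, and M. M. Wilde, arXiv:1601.01207.
\bibitem{modi} K. Modi, C. A. Rodr\'iguez-Rosario, and A. Aspuru-Guzik, Phys. Rev. A \textbf{86}, 064102 (2012).
\bibitem{dsl} J. M. Dominy, A. Shabani, and D. A. Lidar, Quantum Inf. Process. \textbf{15}, 465 (2016).
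\bibitem{sm} I. Sargolzahi and S. Y. Mirafzali, arXiv:1908.01203.
\bibitem{ki} M. Koashi and N. Imoto, Phys. Rev. A \textbf{66}, 022318 (2002).
\bibitem{hjpw} P. Hayden, R. Jozsa, D. Petz, and A. Winter, Commun. Math. Phys. \textbf{246}, 359 (2004).
\bibitem{jencova} A. Jen\v{c}ov\'a, arXiv:2303.11707.
\bibitem{petz} D. Petz, Quart. J. Math. \textbf{39}, 97 (1988).
\bibitem{frenkel} P. E. Frenkel, arXiv:2208.12194.
\bibitem{fillmore} P. A. Fillmore, Amer. Math. Monthly \textbf{76}, 167 (1969).
\bibitem{stampfli} J. G. Stampfli, Pacific J. Math. \textbf{33}, 737 (1970).
\end{thebibliography}

\appendix
\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{\large Supplemental Material}\end{center}

We begin with conventions. All spaces are finite dimensional. An operator on $Q$ or on $E$ is identified with its tensor product with the identity on the other factor. For a subspace $T\subseteq\sH_Q$, we write $P_T$ for its projector, $y_T$ for the compression to $T$ of an operator $y$ on $\sH_Q$, and $X_T$ for the compression to $T\otimes\sH_E$ of an operator $X$ on $QE$. The \emph{corank} of an operator is the dimension of its kernel.

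Let $W$ be a real space of Hermitian operators on $\sH_Q$, and $W_\CC$ its complex span. Linear maps on $W$ are extended to $W_\CC$. An \emph{assignment} is a linear map $\Lambda$ from $W$ to Hermitian operators on $QE$ with $\Tr_E\Lambda(y)=y$. It is \emph{admissible} if, for all unitaries $U$ in an open neighborhood of the identity, the map
\[
\Phi_U(y):=\Tr_E[U\Lambda(y)U^\dag],\qquad y\in W_\CC,
\]
extends to a channel on $Q$. Two elementary facts will be used several times.

\begin{itemize}
\item[(F1)] If $\dim W\ge2$ and $W$ contains some $\rho>0$, then every positive semi-definite element of $W$ is a sum of two singular positive semi-definite elements of $W$. In particular, such elements span $W$. Indeed, the states in $W$ form a compact convex set of positive dimension, whose relative boundary consists of the singular ones.

\item[(F2)] Let $\mE$ be a channel with Kraus operators $K_\mu$, and $v$ a unit vector with $K_\mu^\dag v=\bar c_\mu v$ for all $\mu$. If $\<v|\mE(\rho)|v\>=\<v|\rho|v\>$ for some $\rho>0$, then $\sum_\mu|c_\mu|^2=1$ and every $K_\mu$ commutes with $|v\>\<v|$. The first claim is immediate. The second follows from $\<v|K_\mu|v\>=c_\mu$ and $\sum_\mu\|K_\mu v\|^2=1$.
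\end{itemize}

\section*{Proof of Theorem~\ref{theo:main}}

\begin{theorem*}
Let $d\ge3$ and let $\mS$ have rank at least four. The following are equivalent: \emph{(a)} $\mS$ is CP under every unitary in some neighborhood of the identity; \emph{(b)} $\mS$ is Markov; \emph{(c)} $\mS$ is CP under every unitary.
\end{theorem*}

Only (a)$\Rightarrow$(b) requires an argument. It will follow from Proposition~\ref{prop:normal}, which gives a normal form, and Proposition~\ref{prop:kill}, which removes its non-Markov term.

\subsection*{The normal form}

\begin{lemma}\label{lem:kyfan}
Let $X$ be Hermitian on $QE$, let $x=\Tr_EX$, and suppose that $\|\Tr_E[UXU^\dag]\|_1\le\|x\|_1$ for all $U$ near the identity. Let $P_+$ and $P_0$ project onto the positive spectral subspace and the kernel of $x$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Every projector $P$ on $\sH_Q$ with $P_+\le P\le P_++P_0$ commutes with $X$. Each eigenvalue of $X$ on the range of $P\otimes\one$ is at least as large as each eigenvalue on its kernel.
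\item For each unit vector $v\in\ker x$, we have $X|v\>=|v\>\otimes X_v$, where $X_v:=\<v|X|v\>$ is a traceless operator on $\sH_E$.
\item If $x$ has corank at least two, then $X_v=0$ for all such $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operators $x$ and $\Tr_E[UXU^\dag]$ have equal traces, so the hypothesis also bounds the trace of the positive part. Hence $\Tr[PUXU^\dag]\le\Tr[P_+x]=\Tr[PX]$ for $U$ near the identity. Stationarity at $U=\one$ gives $[P,X]=0$. A small rotation between two eigenvectors of $X$, one in the range and one in the kernel of $P\otimes\one$, gives the ordering in (i).

Taking $P=P_+$ and $P=P_++|v\>\<v|$ gives (ii). If $v,v'\in\ker x$ are orthonormal, the second choice gives $\lambda_{\min}(X_v)\ge\lambda_{\max}(X_{v'})\ge0$. Since $X_v$ is traceless, it vanishes.
\end{proof}

Channels contract the trace norm, so the lemma applies to $X=\Lambda(x)$ for every admissible $\Lambda$ and every $x\in W$. For Hermitian $B$ on $\sH_E$, put $\Lambda_B(y):=\Tr_E[B\Lambda(y)]$.

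\begin{lemma}\label{lem:first}
Let $\Lambda$ be admissible, let $W$ contain some $\rho>0$, and fix $B$. There are linear maps $G,G'$ on the space of operators on $\sH_Q$ such that
\begin{equation}\label{eq:first}
[A,\Lambda_B(y)]=G(A)\,y+y\,G'(A)\qquad\text{for all operators $A$ and all }y\in W.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $G(A)$ and $G'(A)$ for $A$ in a Hermitian basis. For $U=e^{itA\otimes B}$ we have $\Phi_U(y)=y+t\dot y+O(t^2)$, where $\dot y:=i[A,\Lambda_B(y)]$.

Let $Z$ be a rectangular block matrix with blocks in $W_\CC$, and define $\dot Z$ blockwise. A channel applied to each block does not increase the trace norm, so $\|Z+t\dot Z\|_1\le\|Z\|_1+O(t^2)$ for both signs of $t$. Let $V$ be the partial isometry in the polar decomposition of $Z$, and take unit vectors $\xi\in\ker Z$ and $\zeta\in\ker Z^\dag$. For $|c|\le1$, the operator $V_c=V+c|\zeta\>\<\xi|$ is a contraction with $\Tr[V_c^\dag Z]=\|Z\|_1$. Therefore $\operatorname{Re}\Tr[V_c^\dag\dot Z]=0$ for all such $c$, which gives $\<\zeta|\dot Z|\xi\>=0$. In other words, $\dot Z$ maps the kernel of $Z$ into the range of $Z$.

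Choose a basis $\{y_i\}$ of $W$ and put $h_i=\rho^{-1}y_i$. We apply the above to the linear map on matrices
\[
Z:M\mapsto(y_iM-\rho Mh_i)_i .
\]
Its $i$th component is $y_i\otimes\one-\rho\otimes h_i^{\mathsf T}$, so its blocks lie in $W_\CC$. Since $Z(\one)=0$, there is an $M$ with $\dot y_i-\dot\rho h_i=y_iM-\rho Mh_i$ for all $i$. Thus $\dot y=(\dot\rho-\rho M)\rho^{-1}y+yM$ on $W$, as required.
\end{proof}

\begin{proposition}\label{prop:normal}
Let $\Lambda$ be admissible, let $W$ contain some $\rho>0$, and let $\dim W\ge3$. Then there are a decomposition $\sH_Q=\bigoplus_j\sH_j\otimes\sK_j$, states $\eta_j$ on $\sK_j\otimes\sH_E$ with $\pi_j:=\Tr_E\eta_j>0$, and a linear map $\tau$ from $W$ to traceless Hermitian operators on $\sH_E$, such that
\begin{equation}\label{eq:normal}
y=\bigoplus_jy_j\otimes\pi_j,\qquad\Lambda(y)=\Big(\bigoplus_jy_j\otimes\eta_j\Big)+\one_Q\otimes\tau(y)\qquad(y\in W).
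\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a finiteness property.} Fix $B$. For singular $x\in W$ and $v\in\ker x$, Lemma~\ref{lem:kyfan} gives $\Lambda_B(x)v=\lambda(x)v$, where $\lambda(x)$ is real and independent of $v$. Let $x'=x+e\in W$ also be singular, with kernel vector $v'$. Put $y=x'$ in~(\ref{eq:first}) and take the matrix element between $v$ and $v'$:
\[
[\lambda(x+e)-\lambda(x)]\,\<v|A|v'\>=\<v|\,\Lambda_B(e)A+e\,G'(A)\,|v'\>\qquad\text{for all }A.
\]
So $\lambda(x+e)-\lambda(x)$ is an eigenvalue of the linear map $A\mapsto\Lambda_B(e)A+e\,G'(A)$. It therefore belongs to a finite set that depends only on $e$.

\emph{Step 2: $\lambda$ is linear.} We compare tangent spaces, in the spirit of Terracini's lemma. Write $\tilde y=\rho^{-1/2}y\rho^{-1/2}$. Let $\mO\subseteq W$ be the open dense set on which $\tilde y$ has the largest possible number of distinct eigenvalues. It is invariant under adding multiples of $\rho$. On $\mO$, the eigenvalues and spectral projectors of $\tilde y$ are smooth.

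Let $x\in\mO$ be singular, with unit kernel vector $v$. Define two linear functionals on $W$ by
\[
a_v(y)=\<v|y|v\>,\qquad b_v(y)=\<v|\Lambda_B(y)|v\>.
\]
Near $x$, the singular elements of $W$ form a smooth hypersurface. By first-order perturbation theory, its tangent space is $\ker a_v$. Along the hypersurface, $v$ extends to a smooth field of unit kernel vectors, each an eigenvector of the corresponding $\Lambda_B(\cdot)$. Hence the differential of $\lambda$ at $x$ is the restriction of $b_v$ to $\ker a_v$.

Take a second such pair $(x',v')$, with $a_v$ and $a_{v'}$ linearly independent, and put $e=x'-x$. By transversality, the points $y$ near $x$ for which both $y$ and $y+e$ are singular form a manifold with tangent space $\ker a_v\cap\ker a_{v'}$. On this manifold, $\lambda(y+e)-\lambda(y)$ is continuous and takes finitely many values by Step~1, so it is locally constant. Thus $b_{v'}-b_v$ vanishes on $\ker a_v\cap\ker a_{v'}$. Equivalently, the lines $b_v+\RR a_v$ and $b_{v'}+\RR a_{v'}$ in the dual space $W^*$ intersect.

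The directions $a_v$ span $W^*$. To see this, suppose that they all annihilate $y$. If $x\in\mO$ and $\tilde x\xi=t\xi$, then $\rho^{-1/2}\xi$ is a kernel vector of $x-t\rho\in\mO$, so $\<\xi|\tilde y|\xi\>=0$. Hence $\Tr[\tilde x\tilde y]=0$ for all $x\in\mO$, and $y=0$ by density.

We thus have a collection of lines, any two of which meet or are parallel, whose directions span at least three dimensions. Three lines with independent directions are not coplanar, so they meet in a single point $p\in W^*$. Any other line of the collection also contains $p$, since otherwise the plane through that line and $p$ would contain the first three. As $a_v(x)=0$, we conclude that $\lambda(x)=b_v(x)=p(x)$ for all singular $x\in\mO$.

Now let $B$ run over a Hermitian basis that includes $\one$, for which we can take $p=0$. We obtain a linear map $\tau$ into traceless Hermitian operators such that $\<v|\Lambda(x)|v\>=\tau(x)$ for all singular $x\in\mO$ and all unit $v\in\ker x$.

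\emph{Step 3: the remainder is Markov.} Put $\Lambda_0(y)=\Lambda(y)-\one\otimes\tau(y)$. This is an assignment, and $\Lambda_0(x)$ annihilates $\ker x\otimes\sH_E$ for $x\in\mO$. For $y\in\mO$, the vectors $v$ satisfying $yv=t\rho v$ for some real $t$ span $\sH_Q$. On each of them, $\Lambda_0(y)|v\>=t\Lambda_0(\rho)|v\>=\Lambda_0(\rho)\rho^{-1}y|v\>$. By density,
\[
\Lambda_0(y)=Cy\quad\text{for all }y\in W,\qquad C:=\Lambda_0(\rho)\rho^{-1}.
\]

Let $x\ge0$ be singular. Then $\Lambda(x)$ acts as $\one\otimes\tau(x)$ on $\ker x\otimes\sH_E$. By Lemma~\ref{lem:kyfan}(i), $\Lambda(x)\ge\lambda_{\max}(\tau(x))$ on the orthogonal complement, so $\Lambda_0(x)\ge0$. By (F1), $\Lambda_0$ maps every state in $W$ to a state. In particular, $C$ has nonnegative spectrum.

For invertible $x\in W$, the operator $\operatorname{sgn}x$ commutes with $\Lambda_0(x)$ by Lemma~\ref{lem:kyfan}(i). Thus $\Lambda_0(x)\operatorname{sgn}x=C|x|$ is Hermitian. It is congruent to $|x|^{-1/2}C|x|^{1/2}$, which is then Hermitian and has the spectrum of $C$. Hence $C|x|\ge0$, and
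\[
\|\Lambda_0(x)\|_1=\Tr[\Lambda_0(x)\operatorname{sgn}x]=\|x\|_1 .
\]
By continuity this holds on all of $W$. By~(\ref{eq:jencova}), the images under $\Lambda_0$ of the states in $W$ form a Markov family. Equation~(\ref{eq:markov}) now gives~(\ref{eq:normal}), and $\pi_j>0$ because $\rho>0$.
\end{proof}

\subsection*{Three constraints on the extra term}

We call an assignment \emph{normal} if it is admissible, its domain contains some $\rho>0$, and it has the form~(\ref{eq:normal}). The decomposition need not be minimal. For a normal assignment, $\Lambda(x)|v\>=|v\>\otimes\tau(x)$ whenever $xv=0$. By Lemma~\ref{lem:kyfan}(iii), $\tau$ vanishes on elements of corank at least two.

Let $\mR:Q\to QE$ be the channel that measures the block index $j$, discards $\sK_j$, and prepares $\eta_j$. Then $\Phi_U=\mF_U+\Delta_U$ on $W$, where
\[
\mF_U:=\Tr_E[U\mR(\cdot)U^\dag]\quad\text{is a channel,}\qquad\Delta_U(y):=\Tr_E[U(\one\otimes\tau(y))U^\dag].
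\]
For Hermitian $A,A',B,B'$ and $U=e^{it(A\otimes B+A'\otimes B')}$, expansion to second order gives
\begin{equation}\label{eq:second}
\Delta_U(y)=t^2\,\ell(y)\,i[A,A']+O(t^3),\qquad\ell(y):=\Tr\big(i[B,B']\,\tau(y)\big).
\end{equation}
Commutators span the traceless operators, so $\tau(y)=0$ if $\ell(y)=0$ for all $B,B'$.

\begin{lemma}\label{lem:qubit}
If $\Lambda$ is normal, $d=2$, and $\dim W=4$, then $\tau$ vanishes on traceless operators.
\end{lemma}

\begin{proof}
Here~(\ref{eq:normal}) has one block, and $\mR(y)=y\otimes\beta$ for a state $\beta$. The linear functional
\[
\varphi(\mE)=\sum_{a,b=0}^1(-1)^{a+b}\<a|\mE(|a\>\<b|)|b\>
\]
equals $\sum_\mu|\Tr[\sigma_3K_\mu]|^2\ge0$ on a channel with Kraus operators $K_\mu$. Take $A=\sigma_1$ and $A'=\sigma_2$ in~(\ref{eq:second}). Up to $O(t^2)$, the Kraus operators of $\mF_U$ are combinations of $\one,\sigma_1,\sigma_2$, so $\varphi(\mF_U)=O(t^4)$. Therefore $0\le\varphi(\Phi_U)=-2t^2\ell(\sigma_3)+O(t^3)$. The sign of $B'$ is arbitrary, so $\ell(\sigma_3)=0$ for all $B,B'$, and $\tau(\sigma_3)=0$. The basis was arbitrary as well.
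\end{proof}

In the next two lemmas, $\Lambda$ is normal, $d\ge3$, and $x\in W$ is positive semi-definite with kernel spanned by a unit vector $v$. By~(\ref{eq:normal}), $v$ lies in a block with $\dim\sK_j=1$. We label this block $j=1$ and write $\sigma:=\eta_1$, a state of $E$. We also set
\[
T:=v^\perp,\qquad W_T:=\{y_T:y\in W\},\qquad D_v:=\{P_Tzv:z\in W_\CC\}\subseteq\sH_1\cap T .
\]

\begin{lemma}\label{lem:compress}
\emph{(i)} If $y_T$ has corank at least two, then $\tau(y)=0$. \emph{(ii)} The map $y_T\mapsto\Lambda(y)_T$ is a well-defined normal assignment on $W_T$, with extra term $y_T\mapsto\tau(y)$.
\end{lemma}

\begin{proof}
Let $U$ be the identity on $v\otimes\sH_E$ and a unitary $U_T$ near the identity on $T\otimes\sH_E$. Let $K_\mu$ be Kraus operators of a channel extending $\Phi_U$. We have $\<v|\Phi_U(y)|v\>=\<v|y|v\>$ for all $y\in W$. Taking $y=x$ gives $K_\mu^\dag v\in\ker x$. Taking $y=\rho$ and using (F2), every $K_\mu$ commutes with $P_T$. The operators $(K_\mu)_T$ thus define a channel on $T$ that maps $y_T$ to $\Tr_E[U_T\Lambda(y)_TU_T^\dag]$.

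The compressions $y_T$ and $\Lambda(y)_T$ retain the form~(\ref{eq:normal}), with $\sH_1$ replaced by $\sH_1\cap T$. Lemma~\ref{lem:kyfan}(iii), applied to $\Lambda(y)_T$, gives (i). Since $\dim T\ge2$, it follows that $y_T=0$ implies $\tau(y)=0$ and $\Lambda(y)_T=0$. This proves (ii).
\end{proof}

The main constraint comes from the coherences between $v$ and $T$. They determine the action of one Kraus operator on $D_v$, and this can leave the channel unable to reproduce the effect of $\tau$.

\begin{lemma}\label{lem:key}
Let $y\in W$ be such that $y_T\ge0$, with kernel spanned by a unit vector $w$. If $D_v$ contains a nonzero vector orthogonal to $w$, then $\tau(y)=0$.
\end{lemma}

\begin{proof}
Let $s=P_Tzv$, with $z\in W_\CC$, be nonzero and orthogonal to $w$. Let $f\in T$ be the vector orthogonal to $w$ with $y_Tf=s$. Since $y_T$ is block diagonal, $f\in\sH_1$.

Suppose that $\tau(y)\ne0$. It is not a scalar, so there is a unitary $u$ on $\sH_E$, as close to the identity as we wish, with $\delta:=u\tau(y)u^\dag-\tau(y)\ne0$. Choose a Hermitian $B$ with $\Tr[B\delta]\ne0$. By adding a scalar to $B$, we arrange that $\Tr[B\sigma]=0$. Define
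\[
\Pi=\one-|w\>\<w|,\qquad A=|f\>\<w|+|w\>\<f|,\qquad U_0=\Pi\otimes\one+|w\>\<w|\otimes u,\qquad U_\theta=e^{i\theta A\otimes B}U_0 .
\]

\emph{Three matrix elements.} Since $\Lambda(y)_T|w\>=|w\>\otimes\tau(y)$, conjugating $\Lambda(y)_T$ by $U_0$ only adds $|w\>\<w|\otimes\delta$. Hence
\[
\Phi_{U_\theta}(y)_T=y_T+i\theta[A,J]+O(\theta^2),\qquad J:=\Lambda_B(y)_T+\Tr[B\delta]\,|w\>\<w| .
\]
Here $Jw=\Tr[B(\tau(y)+\delta)]\,w$. Also $\<f|J|f\>=\|f\|^2\Tr[B\tau(y)]$, because $f\in\sH_1$ and $\Tr[B\sigma]=0$. Furthermore, $U_\theta$ is the identity on $v\otimes\sH_E$ and $P_T\Lambda(z)|v\>=|s\>\otimes\sigma$, so $\<w|\Phi_{U_\theta}(z)|v\>=i\theta\<f|s\>\Tr[B\sigma]+O(\theta^2)$. With $\kappa:=\|f\|^2\Tr[B\delta]\ne0$, we obtain
\begin{equation}\label{eq:elements}
\<w|\Phi_{U_\theta}(y)|w\>=O(\theta^2),\qquad\<w|\Phi_{U_\theta}(z)|v\>=O(\theta^2),\qquad\<f|\Phi_{U_\theta}(y)|w\>=i\theta\kappa+O(\theta^2).
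\end{equation}

\emph{Kraus operators.} For small $\theta>0$, let $K_\mu$, $0\le\mu<d^2$, be Kraus operators of a channel extending $\Phi_{U_\theta}$. As in Lemma~\ref{lem:compress}, they commute with $P_T$. After a unitary change of Kraus representation, $K_\mu^\dag v=\delta_{\mu0}v$.

The first relation in~(\ref{eq:elements}) says that $\sum_\mu\<K_\mu^\dag w|y_T|K_\mu^\dag w\>=O(\theta^2)$. Thus $K_\mu^\dag w\in\CC w+\theta g_\mu$, where the vectors $g_\mu\in T\cap w^\perp$ stay bounded as $\theta\to0$. The other two relations become
\[
\<g_0|s\>=O(\theta),\qquad\sum_\mu\<K_\mu^\dag f|y_T|g_\mu\>=i\kappa+O(\theta).
\]
Choose a sequence $\theta\to0$ along which all $K_\mu$ and $g_\mu$ converge, and use the same symbols for the limits. The limit channel $\mE$ extends $\Phi_{U_0}$, and
\begin{equation}\label{eq:limit}
\<g_0|s\>=0,\qquad\sum_\mu\<K_\mu^\dag f|y_T|g_\mu\>=i\kappa .
\end{equation}

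\emph{The limit channel fixes $f$.} We have $K_\mu^\dag w\in\CC w$ and $\<w|\mE(\rho)|w\>=\<w|\rho|w\>$. By (F2), the $K_\mu$ commute with $\Pi$. Moreover, $\Pi\mE(z')\Pi=\Pi z'\Pi$ for all $z'\in W_\CC$. Consider the subspace
\[
F=\{\xi\in w^\perp:K_\mu^\dag\xi=\delta_{\mu0}\xi\text{ for all }\mu\},
\]
which contains $v$. For $\xi\in F$ and $\zeta=\Pi z'\xi$,
\[
\|\zeta\|^2=\<\zeta|z'|\xi\>=\<\zeta|\mE(z')|\xi\>=\<K_0^\dag\zeta|z'|\xi\>=\<K_0^\dag\zeta|\zeta\> .
\]
Since $K_0$ is a contraction, $K_0^\dag\zeta=\zeta$. The equality $\<\zeta|\mE(\rho)|\zeta\>=\<\zeta|\rho|\zeta\>$ then forces $K_\mu^\dag\zeta=0$ for $\mu\ne0$. So $F$ is invariant under every $\Pi z'$.

It follows that $F\cap T$ contains $s$ and is invariant under $y_T$. Since $y_T$ is injective on this subspace, the subspace also contains $f$. Equation~(\ref{eq:limit}) now gives $i\kappa=\<f|y_T|g_0\>=\<s|g_0\>=0$, a contradiction.
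\end{proof}

\subsection*{The extra term vanishes}

\begin{proposition}\label{prop:kill}
If $\Lambda$ is normal, $d\ge3$, and $k:=\dim W\ge4$, then $\tau=0$.
\end{proposition}

\begin{proof}
Take a counterexample with $d$ minimal. Choose $B,B'$ for which the functional $\ell$ in~(\ref{eq:second}) is nonzero, and put $W_0=\ker\ell$. Steps 1 and 2 dispose of $k\ge5$. The remaining steps treat $k=4$.

\emph{Step 1: regular vectors.} Let $\Omega$ be the set of singular states $x\in W$ with $\ell(x)\ne0$. By (F1), it is a nonempty open subset of the relative boundary of the set of states in $W$. It therefore has dimension $k-2$ and no isolated points.

Each $x\in\Omega$ has corank one. We call its unit kernel vector $v$ \emph{regular}, and we identify vectors that differ by a phase. We claim that
\begin{equation}\label{eq:extreme}
\{y\in W:yv=0\}=\RR x .
\end{equation}
Otherwise, apply (F1) to this space, viewed as a space of operators on $T=v^\perp$. It expresses $x$ as a sum of two elements of corank at least two, so that $\tau(x)=0$, contrary to $\ell(x)\ne0$.

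In particular, $v$ determines $x$. Since $Wv\subseteq\RR v+D_v$, Eq.~(\ref{eq:extreme}) also gives
\begin{equation}\label{eq:count}
k-1\le1+2\dim_\CC D_v .
\end{equation}
We will also use the following observation. If $v\ne v'$ and a Hermitian $y$ has zero compression to both $v^\perp$ and $v'^\perp$, then
\begin{equation}\label{eq:two}
y=c|v\>\<v'|+\bar c|v'\>\<v|\qquad\text{for some }c\in\CC .
\end{equation}
Indeed, the first condition gives $y=|v\>\<\xi|+|\xi\>\<v|$, and the second gives $\xi\in i\RR v+\CC v'$.

\emph{Step 2: $k=4$, and $\dim D_v=1$ for all regular $v$.} At most one regular vector has $\dim W_T=1$. For suppose that two of them do. Since $d\ge3$, there is a nonzero $\xi$ orthogonal to both. Every $y$ in the hyperplane $\<\xi|y|\xi\>=0$ then has the form~(\ref{eq:two}), which forces $k\le3$.

Suppose that $\dim D_v\ge2$ for some regular $v$. This is an open condition on $\Omega$, so we may also assume that $\dim W_T\ge2$. Let $y_T$ be singular and positive semi-definite. If its corank is at least two, then $\tau(y)=0$ by Lemma~\ref{lem:compress}. If its kernel is $\CC w$, then $D_v\cap w^\perp\ne0$, and $\tau(y)=0$ by Lemma~\ref{lem:key}. By (F1) applied to $W_T$, these $y$ span $W$, which contradicts $\tau\ne0$.

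Thus $\dim D_v\le1$. By~(\ref{eq:count}), $k=4$ and $\dim D_v=1$. Moreover, $W_0v=Wv=\RR v+D_v$. We write $L_v=\CC v+D_v$ for the complex span of this set, which is two dimensional.

\emph{Step 3: for each regular $v$ there is a nonzero $y^v\in W$ with $(y^v)_T=0$.} Otherwise $\dim W_T=4$. If $d\ge4$, Lemma~\ref{lem:compress} gives a counterexample in dimension $d-1$, against minimality. If $d=3$, Lemmas~\ref{lem:qubit} and~\ref{lem:compress} give $\tau(y)=\Tr[y_T]\,\tau_0$ for a fixed $\tau_0$. Lemma~\ref{lem:key}, applied with $y_T$ equal to the projector onto $D_v$, then gives $\tau_0=0$, again a contradiction.

Any such $y^v$ has $\tau(y^v)=0$ by Lemma~\ref{lem:compress}, so it lies in $W_0$. It is supported on $L_v$, because $P_Ty^vv\in D_v$. It either has rank two or is proportional to $|v\>\<v|$.

\emph{Step 4: some $L_v$ is invariant under $W$.} If $L_v=L_{v'}$ for two different regular vectors, this plane is spanned by $v$ and $v'$, and is therefore invariant. Suppose, then, that the planes $L_v$ are all distinct.

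A nonzero $y$ can have zero compression to $v^\perp$ for at most one regular $v$. Otherwise, by~(\ref{eq:two}), its range would equal two of the planes. Consider the semialgebraic set of elements in the unit sphere of $W_0$ that have such a zero compression. By Step~3, it maps semialgebraically onto $\Omega$, which has dimension two. The sphere is also two dimensional, so the set has nonempty interior. Its elements have rank at most two. Hence all $3\times3$ minors vanish identically on $W_0$.

Some $y^v$ has rank two. Indeed, suppose that $y^v\propto|v\>\<v|$ and $y^{v'}\propto|v'\>\<v'|$ with $v\ne v'$. By~(\ref{eq:extreme}), $y^{v'}v\ne0$, so $v'\in L_v$. Likewise $v\in L_{v'}$, and the two planes coincide.

Fix $v$ with $y^v$ of rank two, and take unit vectors $s\in D_v$ and $e\perp L_v$. For $y\in W_0$ we have $\<e|y|v\>=0$. The vanishing of the principal minor on $v,s,e$ therefore reads
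\[
\<e|y|e\>\det(y_{L_v})-\<v|y|v\>\,|\<e|y|s\>|^2=0\qquad(y\in W_0).
\]
Replacing $y$ by $y+ty^v$ and taking the coefficient of $t^2$ gives $\<e|y|e\>=0$. The functional $\<v|y|v\>$ is not identically zero on $W_0$, because $v\in W_0v$. So $\<e|y|s\>$ vanishes on $W_0$ as well. Since $e$ was arbitrary, all of $W_0$ is supported on $L_v$. But then $W_0v'\subseteq L_v$, and $L_{v'}=L_v$ for every regular $v'$. This contradiction proves the claim.

\emph{Step 5: the complement of the plane.} Let $L=L_v$ be invariant, and write $y=y_L\oplus y'$ for $y\in W$. Note that $L\subseteq\sH_1$. The map $y\mapsto y_L$ is injective, by~(\ref{eq:extreme}) and $x_L\ne0$. It is therefore a bijection onto the Hermitian operators on $L$. Since $x'>0$, all unit vectors $\hat v\in L$ near $v$ are regular. We choose one such that $\<\hat s|y^v|\hat s\>\ne0$, where $\hat s\in L$ is a unit vector orthogonal to $\hat v$.

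Let $y\in W$ have singular $y'$. By subtracting a multiple of $y^v$, which changes neither $y'$ nor $\tau(y)$, we can make $\<\hat s|y|\hat s\>=0$. The compression of $y$ to $\hat v^\perp$ is then $0\oplus y'$, which has corank at least two. By Lemma~\ref{lem:compress}, $\ell(y)=0$.

Consequently, for any $y\in W$, each $t$ for which $y'-t\rho'$ is singular satisfies $\ell(y)=t\ell(\rho)$. It follows that $\ell(\rho)\ne0$ and $y'=\ell(y)\rho'/\ell(\rho)$. Changing the sign of $B'$ if necessary, we have
\begin{equation}\label{eq:flag}
y=y_L\oplus\ell(y)\,\pi\qquad(y\in W),\qquad\pi>0\text{ on }L^\perp .
\end{equation}

\emph{Step 6: a witness for~(\ref{eq:flag}).} For an orthonormal basis $|0\>,|1\>$ of $L$, let $z_{ab}=|a\>\<b|\oplus\ell_{ab}\pi\in W_\CC$, where $\ell_{ab}=\ell(z_{ab})$. We choose the basis so that $\ell_{00}$ and $\ell_{11}$ are nonzero and $\ell_{11}\ge\ell_{00}$. Take a unit vector $|2\>\perp L$, and let $\sigma_1,\sigma_2$ be the Pauli matrices on $L$, extended by zero. Put
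\[
A=\varepsilon\sigma_1+|1\>\<2|+|2\>\<1| .
\]
Call a pair $m=(m_0,m_1)$ of vectors in $\sH_Q$ \emph{allowed} if $\sum_a\<a|m_a\>=0$ and $\sum_a\<a|A|m_a\>=0$. Explicitly,
\begin{equation}\label{eq:allowed}
\<0|m_0\>+\<1|m_1\>=0,\qquad\varepsilon\big(\<1|m_0\>+\<0|m_1\>\big)+\<2|m_1\>=0 .
\end{equation}
Define the Hermitian operator $\Gamma(m)=\sum_{a,b}\ell_{ab}|m_b\>\<m_a|$. We claim that, for some $\varepsilon>0$, there are finitely many allowed pairs $m^i$ with
\begin{equation}\label{eq:gamma}
\sum_i\Gamma(m^i)=\gamma_0\one+\gamma|0\>\<0|,\qquad\gamma_0\in\RR,\quad\gamma>0 .
\end{equation}

First let $\varepsilon=0$. For any $\phi\perp|0\>$, the pairs $(0,|0\>)$, $(\phi,0)$, and $(|0\>+\phi,-|1\>)$ are allowed. The first two give $\Gamma=\ell_{11}|0\>\<0|$ and $\Gamma=\ell_{00}|\phi\>\<\phi|$. The third gives $\Gamma|0\>=\ell_{00}(|0\>+\phi)-\ell_{01}|1\>$, so its off-diagonal block between $|0\>$ and $|0\>^\perp$ is arbitrary. Because $\ell_{11}\ge\ell_{00}$, we can choose $\gamma_0$ and $\gamma>0$ with $\gamma_0\ell_{00}>0$ and $(\gamma_0+\gamma)\ell_{11}>0$.

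The right side of~(\ref{eq:gamma}) is then an interior point of the convex cone generated by the $\Gamma(m)$. Indeed, the off-diagonal block of a nearby operator is matched by a small positive multiple of a generator of the third kind, and what remains is generated by the first two kinds. The point is therefore interior to a simplex whose vertices are finite sums of generators. For small $\varepsilon$, each pair involved becomes allowed after an $O(\varepsilon)$ change of $\<2|m_1\>$. The perturbed simplex still contains the point, which proves~(\ref{eq:gamma}).

Fix such an $\varepsilon>0$. For a linear map $\mE$ on $W_\CC$, define
\[
\varphi(\mE)=\sum_i\sum_{a,b}\<m_a^i|\mE(z_{ab})|m_b^i\>-\gamma_0\Tr\pi .
\]
If $\mE$ is a channel with Kraus operators $K_\mu$, then~(\ref{eq:gamma}) and trace preservation give
\[
\varphi(\mE)=\sum_\mu q(K_\mu)\ge0,\qquad q(K):=\sum_i\Big|\sum_a\<m_a^i|K|a\>\Big|^2+\gamma\big\|\pi^{1/2}K^\dag|0\>\big\|^2 ,
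\]
where $\pi$ is extended by zero on $L$.

Let $N$ be any operator that commutes with $P_L$ and is a scalar on $L$. Then $q(N)=q(AN)=0$, because the pairs are allowed and $A|0\>\in L$. Now take $U=e^{it(A\otimes B+\theta\sigma_2\otimes B')}$ with $0<\theta\le1$. Since $L\subseteq\sH_1$ and $\dim\sK_1=1$, the channel $\mF_U$ has Kraus operators of the form
\[
N+itAN'+it\theta\sigma_2N''+O(t^2),
\]
where $N,N',N''$ are of the kind just described and independent of $t$ and $\theta$. As $\sqrt q$ is a seminorm, $\varphi(\mF_U)\le c\,t^2\theta^2+O(t^3)$, with $c$ independent of $\theta$.

By~(\ref{eq:second}) and~(\ref{eq:gamma}), adding $\Delta_U$ changes $\varphi$ by $t^2\theta\gamma\<0|i[A,\sigma_2]|0\>+O(t^3)$, and $\<0|i[A,\sigma_2]|0\>=-2\varepsilon$. Thus
\[
\varphi(\Phi_U)\le t^2\big(c\,\theta^2-2\gamma\varepsilon\theta\big)+O(t^3).
\]
The right side is negative if we choose first $\theta$ and then $t$ small enough. So $\Phi_U$ does not extend to a channel, contradicting admissibility.
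\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Assume (a). Lemma~\ref{lem:kyfan} applies to every $X$ in the real span of $\mS$. By part (iii), $\Tr_EX=0$ implies $X=0$. The inverse of $\Tr_E$ on this span is therefore an admissible assignment $\Lambda$. Its domain $W$ is spanned by the marginals and has dimension $k$.

Suppose first that the marginals have a common unit kernel vector $v$. Then $X|v\>=0$ for all $X$ in the span. Lemma~\ref{lem:kyfan}(i), with $P=P_+$ and $P=P_++|v\>\<v|$, shows that $X\ge0$ on the range of $P_+\otimes\one$ and $X\le0$ on its kernel. Hence~(\ref{eq:jencova}) holds and $\mS$ is Markov.

Otherwise, $W$ contains some $\rho>0$. Propositions~\ref{prop:normal} and~\ref{prop:kill} then give $\Lambda=\mR$ on $W$, which is (b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) are immediate.
\end{proof}

\section*{Proof of Theorem~\ref{theo:qubit}}

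\begin{theorem*}
Let $d=2$ and let $\mS$ have rank at least four. The following are equivalent: \emph{(a)} $\mS$ is CP under every unitary in some neighborhood of the identity; \emph{(b)} its members have the form~(\ref{eq:qubit}), for fixed unit-trace Hermitian $\alpha,\beta$ satisfying~(\ref{eq:ineq}); \emph{(c)} $\mS$ is CP under every unitary. Such a family is Markov if and only if $\alpha=\beta$.
\end{theorem*}

\begin{proof}
Assume (a). As above, $\mS$ defines an admissible assignment, now on all Hermitian $2\times2$ matrices. Proposition~\ref{prop:normal} gives $\Lambda(y)=y\otimes\beta+\one\otimes\tau(y)$, and Lemma~\ref{lem:qubit} gives $\tau(\sigma_i)=0$. This is~(\ref{eq:qubit}) with $\alpha=\beta+\tau(\one)$. Lemma~\ref{lem:kyfan}(i), applied to
\begin{equation}\label{eq:blocks}
\Lambda(\one+\sigma_3)=(\alpha+\beta)\oplus(\alpha-\beta),
\end{equation}
gives~(\ref{eq:ineq}).

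Assume (b), and choose a number $c$ between the two sides of~(\ref{eq:ineq}). The operators
\[
\beta_\pm=\tfrac12\big[\beta\pm(\alpha-c\one)\big]
\]
are positive semi-definite, sum to $\beta$, and satisfy $2\Tr\beta_-=cn$. For any unitary $U$, write $\mF_\chi(y)=\Tr_E[U(y\otimes\chi)U^\dag]$.

We use the spin flip $\Theta(y)=\Tr[y]\one-y=\sigma_2y^{\mathsf T}\sigma_2$, as in the familiar proof that the unital part of a qubit channel is a channel. Conjugation by $\Theta$ preserves complete positivity, so
\[
\mE=\mF_{\beta_+}+\Theta\circ\mF_{\beta_-}\circ\Theta
\]
is CP. It preserves the trace because $\Tr\beta=1$. Since $\Theta$ reverses the sign of traceless operators, $\mE(\sigma_i)=\mF_\beta(\sigma_i)$. Finally,
\[
\mE(\one)=\mF_{\beta_+-\beta_-}(\one)+2\Tr[\beta_-]\one=\mF_\alpha(\one)-cn\one+cn\one=\mF_\alpha(\one).
\]
Hence $\mE$ satisfies~(\ref{eq:cp}), which proves (c). Clearly (c) implies (a).

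If $\alpha=\beta$, the family is factorized and hence Markov. Conversely, a recovery channel agrees with $\Lambda$, so~(\ref{eq:blocks}) is positive semi-definite. The traceless operator $\alpha-\beta$ must then vanish.
\end{proof}

\section*{Proof that the family in~(\ref{eq:three}) is CP under every unitary but not Markov}

Fix $U$ and put $Z=\Tr_E[U(|0\>\<1|\otimes|0\>\<0|)U^\dag]$. Then $\Tr Z=0$ and $\|Z\|_1\le1$. Since $U$ fixes $\one_{QE}$, it suffices to find a unital channel that maps $|0\>\<1|$ to $Z$. The decomposition we use is the dual form of Stampfli's formula for the distance of an operator from the scalars~\cite{stampfli}.

Write $Z=V|Z|$ with $V$ unitary. The traceless matrix $|Z|^{1/2}V|Z|^{1/2}$ has zero diagonal in some orthonormal basis $\{e_i\}$~\cite{fillmore}. With $\psi_i=|Z|^{1/2}e_i$, we have
\[
Z=\sum_i|V\psi_i\>\<\psi_i|,\qquad\<\psi_i|V\psi_i\>=0,\qquad\sum_i\|\psi_i\|^2=\|Z\|_1\le1 .
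\]
The $i$th term is $\|\psi_i\|^2$ times a unitary conjugate of $|0\>\<1|$. We divide any remaining weight equally between $|0\>\<1|$ and $-|0\>\<1|$, which are also unitary conjugates. This gives a mixture of unitary channels that maps $|0\>\<1|$ to $Z$.

Finally, suppose that a recovery channel exists, even just for the members with real $c$. By linearity it maps the positive semi-definite operator $(\one+|0\>\<1|+|1\>\<0|)/d$ to the expression in~(\ref{eq:three}) with $c=1/d$. That operator has the negative eigenvalue $1/(dn)-1/d$. Hence neither the family nor its restriction to real $c$ is Markov.

\end{document}
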